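# A COMPARISON, AT EVERY STEP, OF FIRST-ORDER RELAXATION AND THE BEST SEMI-ITERATIVE METHODS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** This paper asks how much accuracy must be given up when the extra iterates of a semi-iterative method are not stored. Let the equation to be solved be

$$u=Mu+f, \tag{1}$$

where 1 is not an eigenvalue of $M$. After $n$ steps, a semi-iterative method has multiplied the initial error by $p(M)$, where $\deg p\le n$ and $p(1)=1$. The first-order relaxation

$$u_n=u_{n-1}+\omega_n(Mu_{n-1}+f-u_{n-1}) \tag{2}$$

carries only one vector from step to step. With complex factors $\omega_j$, it can reproduce any such polynomial at one prescribed step. The difficulty is to do well at all steps, since a zero, once introduced, belongs to every later polynomial.

Varga [15] found two situations in which storage brings no gain. For symmetric positive definite systems with property (A), optimal overrelaxation has at least the rate of any semi-iterative method based on the Gauss-Seidel method, and at least twice the rate of any based on the Jacobi method. Here the polynomials are judged on an interval containing the eigenvalues. Secondly, if the eigenvalues are known only to lie in a disk $|z|\le\rho<1$, a theorem of Zarantonello shows that the basic iteration is best at every step.

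We find how far these conclusions extend when the competing method may use the actual spectrum, and when errors rather than rates are compared.

- Let $M$ be normal, and fix the initial error. There is a random sequence of factors for which the mean square error of (2) is, for every $n$, at most $n+1$ times the least squared error of any $n$-step semi-iterative method. If the last $k\le n+1$ iterates may be combined, the factor becomes $(n+1)/k$. For methods of this form, that constant is best possible for all such $n$ and $k$.
- For symmetric positive definite systems with property (A), $n$ sweeps of a random relaxation performed in place come within the same factor $n+1$ of $2n$ conjugate gradient steps, after a preliminary half sweep.
- On every compact set not containing 1, a random relaxation (2) comes within $O(n\log n)$ of the minimax error in root mean square. Some fixed sequence of factors comes within $O(n^{3/2}\log^2 n)$ for all $n$. The constants are absolute. There is a real compact set on which no sequence, fixed or random, achieves $o(n)$.

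The upper bounds are existence theorems in exact arithmetic. The factors depend on the spectral data, and they are real when the spectrum is real.

For sufficiently regular sets, it has long been known that (2) can attain the best asymptotic rate, for instance with Leja points as zeros [5, 10]. Bounds at individual steps follow from bounds on the Lebesgue constants of nested interpolation points. For Leja points, these constants grow subexponentially on sets of positive capacity [14]. They grow polynomially on special sets, such as the disk [2] and uniformly perfect real sets [1]. Our bounds need no regularity or capacity assumption. They also contrast with the theorem of Faber and Manteuffel [6], by which exactly optimal short recurrences of conjugate gradient type are essentially confined to normal matrices with collinear eigenvalues.

The proof rests on Lyons' monotone coupling of determinantal measures [9]. For a single $n$, the factor $n+1$ and related ratios are known from volume sampling [3, 4, 7]. A related result of Shah and Urschel [12], quoted here from memory, is that every nonsingular matrix has a row ordering with polynomial growth in Gaussian elimination. Such a result bears on (2) when the total number of steps is prescribed. The contribution here is a single infinite iteration serving all steps, the exact dependence on $k$, and the lower bounds.

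**2. Description of the methods.** Let $\Pi_n$ be the set of complex polynomials $p$ with $\deg p\le n$ and $p(1)=1$. Let $v$ solve (1), and put $e_0=u_0-v$. Then (2) gives $u_n-v=p_n(M)e_0$, where

$$p_n(z)=\prod_{j=1}^n\bigl(1-\omega_j(1-z)\bigr).$$

The choice $\omega_j=1/(1-z_j)$ makes the $j$th factor equal to $(z-z_j)/(1-z_j)$.

A *method of depth $k$* consists of the iteration (2) together with the combinations

$$t_n=\sum_{j=m}^n\nu_j(n)u_j,\qquad \sum_{j=m}^n\nu_j(n)=1,\qquad m=\max(0,\,n-k+1).$$

The vectors $t_n$ are not fed back into (2). We have $t_n-v=g_n(M)e_0$, where

$$g_n=p_mh,\qquad h\in\Pi_{n-m}. \tag{3}$$

If no $\omega_j$ vanishes, every $h\in\Pi_{n-m}$ can be obtained, because $p_j/p_m$ has degree exactly $j-m$. For depth 1, we have $t_n=u_n$ and $g_n=p_n$. In a *random* method, the $\omega_j$ and $\nu_j(n)$ are random variables, and $\mathbb E$ denotes expectation.

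Suppose that $M$ is normal with respect to the inner product in which errors are measured. Let $\sigma(z)$ be the squared norm of the component of $e_0$ in the eigenspace of $z$, and let $Z=\{z:\sigma(z)>0\}$. Then

$$\|p(M)e_0\|^2=\sum_{z\in Z}\sigma(z)|p(z)|^2=:\|p\|_\sigma^2 .$$

The least error of any semi-iterative method at step $n$ is

$$\delta_n=\min_{p\in\Pi_n}\|p\|_\sigma .$$

In the residual norm, this is the error of full GMRES. In the energy norm of a positive definite system, it is the error of the conjugate gradient method.

For use in Section 6, we allow $\sigma$ to be any finite positive measure on a bounded countable set $Z$ with $1\notin Z$. We write $d\le\infty$ for the number of points of $Z$.

**3. The mean square comparison.** We begin with two known lemmas [9], including their proofs for completeness. Let $Q$ be a matrix with rows indexed by $Z$ and with $n$ orthonormal columns $q_1,\dots,q_n$. For $S\subset Z$, let $Q_S$ consist of the rows indexed by $S$.

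**Lemma 1.** *The numbers $P_Q(T)=|\det Q_T|^2$ form a probability distribution on the $n$-point subsets $T$ of $Z$. The probability that $T$ contains a given finite set $S$ is $\det(Q_SQ_S^*)$, and*

$$\sum_{|S|=m}\det(Q_SQ_S^*)=\binom nm . \tag{4}$$

**Proof.** Let $X$ be diagonal, with finitely many nonzero entries $x_z$. The Cauchy-Binet formula gives

$$\sum_T|\det Q_T|^2\prod_{z\in T}(1+x_z)=\det(I+Q^*XQ)=\sum_S\det(Q_SQ_S^*)\prod_{z\in S}x_z .$$

Comparing coefficients proves the first two assertions. The left side of (4) is therefore the expected number of $m$-point subsets of $T$. ∎

**Lemma 2.** *Let $Q'$ be obtained from $Q$ by adjoining one more orthonormal column $q$. There are random sets $T\subset T'$ with distributions $P_Q$ and $P_{Q'}$.*

**Proof.** For a family $\mathcal R$ of $n$-point sets, let $\mathcal R^+$ be the family of $(n+1)$-point sets containing a member of $\mathcal R$. By Strassen's form of the marriage theorem [13], the required pair exists if $P_Q(\mathcal R)\le P_{Q'}(\mathcal R^+)$ for every $\mathcal R$.

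The exterior product $\psi=q_1\wedge\dots\wedge q_n$ has coordinates $\det Q_T$, and $\psi\wedge q$ has coordinates $\det Q'_{T'}$. Let $\phi$ agree with $\psi$ on $\mathcal R$ and vanish elsewhere. Expanding $\phi$ in terms of an orthonormal basis which begins with $q_1,\dots,q_n,q$, we see that

$$\|\phi\wedge q\|^2\le\|\phi\|^2=P_Q(\mathcal R),\qquad \langle\phi\wedge q,\psi\wedge q\rangle=\langle\phi,\psi\rangle=P_Q(\mathcal R).$$

The coordinates of $\phi\wedge q$ vanish outside $\mathcal R^+$. Hence Schwarz' inequality gives

$$P_Q(\mathcal R)\le P_Q(\mathcal R)^{1/2}P_{Q'}(\mathcal R^+)^{1/2},$$

as required. ∎

We now fix $k$ and construct the method, assuming first that $d\ge k$. The vectors

$$\bigl(\sigma(z)^{1/2}(1-z)z^{j-1}\bigr)_{z\in Z}\qquad(j=1,2,\dots;\ j\le d)$$

are linearly independent. Orthonormalize them in this order, and let $Q^{(n)}$ consist of the first $n$ resulting columns. Using the couplings of Lemma 2 as the transitions of a Markov chain, we obtain random sets

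$$\emptyset=T_0\subset T_1\subset T_2\subset\cdots,\qquad T_n=T_{n-1}\cup\{x_n\},$$

where $T_n$ has distribution $P_{Q^{(n)}}$.

The points $x_n$ are passed through a reservoir of $k-1$ points, as in reservoir sampling [16]. Put $R_{k-1}=T_{k-1}$. For $k\le n\le d$, release one point of $R_{n-1}\cup\{x_n\}$, using fresh randomness. The point $x_n$ is released with probability $(n-k+1)/n$, and each point of $R_{n-1}$ with probability $1/n$. Call the released point $z_{n-k+1}$, and call the remaining set $R_n$.

Given the chain, $R_n$ is uniformly distributed over the $(k-1)$-point subsets of $T_n$. To see this by induction, note that a subset omitting $x_n$ has one predecessor, with transition probability $(n-k+1)/n$. A subset containing $x_n$ has $n-k+1$ predecessors, each with transition probability $1/n$.

Thus, for $m=n-k+1$, the set $\{z_1,\dots,z_m\}=T_n\setminus R_n$ is a uniformly chosen $m$-point subset of $T_n$. By Lemma 1, with $Q=Q^{(n)}$,

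$$\operatorname{Prob}\bigl(\{z_1,\dots,z_m\}=S\bigr)=\det(Q_SQ_S^*)\Big/\binom nm . \tag{5}$$

We take $\omega_j=1/(1-z_j)$. If $d$ is finite, we take $\omega_j=1$ for $j>d-k+1$. In the case $d<k$, we take all $\omega_j=1$. At each step, we choose $h$ in (3) to minimize $\|g_n\|_\sigma$.

If $n\le k-1$, all of $\Pi_n$ is available, and $\|g_n\|_\sigma=\delta_n$. If $n\ge k$ and $n\ge d$, then $p_m$ vanishes at all but at most $k-1$ points of $Z$. The factor $h$ can vanish at the others, so $\|g_n\|_\sigma=0$.

There remains the case $k\le n<d$, in which $\delta_n>0$. Let $\pi\in\Pi_n$ attain $\delta_n$, and put $w=\sigma^{1/2}\pi/\delta_n$. The differences of members of $\Pi_n$ are exactly the polynomials $(1-z)r(z)$ with $\deg r<n$. Hence $w$ is a unit vector orthogonal to the columns of $Q$. The members $p$ of $\Pi_n$ correspond to vectors $c\in\mathbb C^n$ through

$$\sigma^{1/2}p=\delta_n(w+Qc),\qquad \|p\|_\sigma^2=\delta_n^2(1+|c|^2).$$

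The polynomial $p$ has the form (3) exactly when it vanishes on $S=\{z_1,\dots,z_m\}$, that is, when $Q_Sc=-w_S$. The matrix $Q_S$ has rank $m$, since polynomials of degree less than $n$ interpolate any data at $m\le n$ points. Taking the shortest solution $c$, we obtain

$$\frac{\|g_n\|_\sigma^2}{\delta_n^2}=1+w_S^*(Q_SQ_S^*)^{-1}w_S=\frac{\det(Q_SQ_S^*+w_Sw_S^*)}{\det(Q_SQ_S^*)} . \tag{6}$$

Multiply (6) by (5) and sum over $S$. The denominator in (6) cancels. Applying (4) to the matrix $(Q,w)$, which has $n+1$ orthonormal columns, gives

$$\frac{\mathbb E\|g_n\|_\sigma^2}{\delta_n^2}=\binom{n+1}{m}\Big/\binom nm=\frac{n+1}{k}.$$

We have proved

**Theorem 1.** *For every $\sigma$ as in Section 2 and every $k\ge1$, there is a random method of depth $k$ such that*

$$\mathbb E\|g_n\|_\sigma^2\le\max\Bigl(1,\frac{n+1}{k}\Bigr)\,\delta_n^2\qquad(n=0,1,2,\dots). \tag{7}$$

*This applies, in particular, to every normal $M$ without the eigenvalue 1 and every initial error. If $Z$ is real, the factors and coefficients may be taken real.*

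A fixed sequence of factors can be extracted. Put

$$\lambda_n=j(j+1)\quad\text{for }2^{j-1}\le n<2^j .$$

Then $\lambda_n=O(\log^2n)$ and $\sum_{n\ge1}1/(n\lambda_n)\le1$. Let $Y_n$ be $\|g_n\|_\sigma^2$ divided by the right side of (7), with $Y_n=0$ when $\delta_n=0$. The sum $\sum Y_n/(n\lambda_n)$ has expectation at most 1, so it is at most 1 for some realization. This gives the

**Corollary.** *For the same $\sigma$ and $k$, there is a nonrandom method of depth $k$ such that*

$$\|g_n\|_\sigma^2\le n\lambda_n\max\Bigl(1,\frac{n+1}{k}\Bigr)\,\delta_n^2\qquad(n=1,2,\dots).$$

**4. Sharpness of the comparison.** The lower bounds come from a conflict between two consecutive steps. Write $\|p\|_F=\max_{z\in F}|p(z)|$.

**Lemma 3.** *Let $F$ consist of $N\ge k$ points, all different from 1. Suppose that, along a sequence of methods of depth $k$, we have $\|g_N\|_F\to0$ and $g_{N-1}\to g$ coefficientwise. Then $g$ vanishes at $N-k$ or more points of $F$. In particular, if $g_N$ vanishes on $F$ for a single method, then $g_{N-1}$ vanishes at $N-k$ or more points of $F$.*

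**Proof.** The polynomial $g_N$ is determined by its values on $F\cup\{1\}$. It therefore tends to $\prod_{y\in F}(z-y)/(1-y)$. Eventually it has degree $N$, and its zeros tend to the $N$ distinct points of $F$.

By (3), $g_N=p_{N-k+1}h$ with $\deg h\le k-1$. So each of the $N-k+1$ factors of $p_{N-k+1}$ has degree one, and $p_{N-k}$ has exactly $N-k$ zeros. These are zeros of both $g_N$ and $g_{N-1}$. Along a subsequence they tend to distinct points of $F$, and $g$ vanishes there. ∎

Let $F=\{y_1,\dots,y_N\}$, and let $\ell_1,\dots,\ell_N$ be its Lagrange polynomials. Then $\ell_i(1)\ne0$, and

$$\sum_{i=1}^N\ell_i(1)\,p(y_i)=1\qquad(p\in\Pi_{N-1}). \tag{8}$$

This is the only constraint on the values $p(y_i)$.

Take $N=n+1$, and give $y_i$ the mass $\sigma(y_i)=|\ell_i(1)|^2$. Then $\|p\|_\sigma^2$ is the sum of the squared moduli of the terms in (8). It follows that $\delta_n^2=1/(n+1)$, while $\delta_{n+1}=0$. If $\|g_{n+1}\|_\sigma=0$, Lemma 3 shows that at most $k$ terms of (8) are nonzero for $p=g_n$. Hence $\|g_n\|_\sigma^2\ge1/k$. We have proved

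**Theorem 2.** *Let $1\le k\le n+1$. Let $M$ be any normal matrix with at least $n+1$ distinct eigenvalues and without the eigenvalue 1. There is an initial error with $\delta_n>0$ for which the following holds. If a random method of depth $k$ satisfies $\mathbb E\|g_{n+1}\|_\sigma^2\le C\delta_{n+1}^2$ for some finite $C$, then with probability one*

$$\|g_n\|_\sigma^2\ge\frac{n+1}{k}\,\delta_n^2 .$$

Thus the constant in (7) cannot be lowered at any step, even for real spectra, and even if arbitrarily large constants are allowed at the other steps. The theorem concerns the methods of Section 2. It does not cover recurrences which feed combinations back into the iteration, as the conjugate gradient method does.

Randomness is needed for the exact constant. Let $k=1$, and place masses $1,3,1$ at $-r,0,r$. A nonrandom method satisfying (7) must use these three points as $z_1,z_2,z_3$ in some order. Let $r\to0$. If $z_1=\pm r$, then $\|p_1\|_\sigma^2/\delta_1^2\to7/2>2$. If $z_1=0$, then $\|p_2\|_\sigma^2/\delta_2^2\to10/3>3$.

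Normality is needed too. Let $M=\begin{pmatrix}0&t\\0&0\end{pmatrix}$ and $e_0=(0,1)^T$. The best error at step 2 is zero, and matching it forces $p_2=z^2$. The error of (2) at step 1 is then $|t|$, while the best error is at most 1.

**5. Application to matrices with property (A).** Let $A$ be real, symmetric and positive definite, with property (A). After a diagonal scaling and a division of the unknowns into red and black ones,

$$A=I-B,\qquad B=\begin{pmatrix}0&G\\G^T&0\end{pmatrix},$$

where $B$ is the Jacobi matrix and has spectral radius $\bar\mu<1$. Put $M=G^TG$. An error with red part $y$ and black part $x$ has energy

$$\|(y,x)\|_A^2=|y-Gx|^2+x^*(I-M)x. \tag{9}$$

Assume that the trial solution satisfies the red equations, which a half sweep ensures. Then $e_0=(Gx,x)$. Let the $n$th sweep relax the black unknowns with factor $\omega_n$, and then the red unknowns with factor 1. This is done in place, with no auxiliary vector. The error after $n$ sweeps is

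$$e_n=\bigl(Gp_n(M)x,\ p_n(M)x\bigr).$$

A sweep with $\omega_n=1$ is the Gauss-Seidel operator $L$.

The matrix $M$ is self-adjoint for the inner product defined by $I-M$, and its eigenvalues lie in $[0,\bar\mu^2]$. Define $\sigma$ and $\delta_n$ from this inner product and the vector $x$. Then $\|e_n\|_A=\|p_n\|_\sigma$.

The black part of $B^je_0$ is $M^{\lceil j/2\rceil}x$. So for $q\in\Pi_{2n}$, the black part of $q(B)e_0$ is $p(M)x$ for some $p\in\Pi_n$, and (9) gives $\|q(B)e_0\|_A\ge\delta_n$. On the other hand,

$$\|p(B^2)e_0\|_A=\|p(L)e_0\|_A=\|p\|_\sigma\qquad(p\in\Pi_n).$$

This reduction is classical; compare [11]. Together with Theorems 1 and 2, it gives

**Theorem 3.** *For $A$ and $e_0$ as above, there is a random sequence of real factors, with $1\le\omega_j\le1/(1-\bar\mu^2)$, such that for every $n$*

$$\mathbb E\|e_n\|_A^2\le(n+1)\min_{q\in\Pi_{2n}}\|q(B)e_0\|_A^2=(n+1)\min_{p\in\Pi_n}\|p(L)e_0\|_A^2 .$$

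*For this scheme and this class of systems, the factor $n+1$ cannot be lowered at any step.*

The first minimum is attained by $2n$ steps of the diagonally scaled conjugate gradient method. So the speed ratios 2 and 1 of [15, Theorems 1 and 2] persist, up to the factor $n+1$, against methods fitted to the individual system. The factors $\omega_j$ may exceed 2.

**6. Extension to eigenvalues confined to a given set.** Suppose now that the eigenvalues are known only to lie in a nonempty compact set $\Omega\subset\mathbb C$ with $1\notin\Omega$. The standard of comparison is

$$\epsilon_n(\Omega)=\min_{p\in\Pi_n}\|p\|_\Omega .$$

For the disk $|z|\le\rho<1$, Zarantonello's theorem [15, Theorem 3] says that (2), with all $\omega_j=1$, attains $\epsilon_n$ for every $n$. For an arbitrary set, we have the following.

**Theorem 4.** *Let $\Omega$ be as above, and write $\epsilon_n=\epsilon_n(\Omega)$.*

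*(a) For each $N$, there are random factors such that*

$$\mathbb E\|p_n\|_\Omega^2\le(N+1)(n+1)\,\epsilon_n^2\qquad(n\le N).$$

*(b) There are random factors such that*

$$\mathbb E\|p_n\|_\Omega^2\le2n(n+1)\lambda_n\,\epsilon_n^2\qquad(n\ge1).$$

*(c) There are nonrandom factors such that*

$$\|p_n\|_\Omega\le n\lambda_n\sqrt{2(n+1)}\;\epsilon_n\qquad(n\ge1).$$

*If $\Omega$ is real, so are the factors.*

**Proof.** We use the optimal designs of Kiefer and Wolfowitz [8]. For each $N$, there is a finitely supported probability measure $\sigma_N$ on $\Omega$ such that

$$\|p\|_\Omega^2\le(N+1)\|p\|_{\sigma_N}^2\qquad(\deg p\le N). \tag{10}$$

To recall the argument, take a basis for the restrictions of these polynomials to $\Omega$, and let $b(z)\in\mathbb C^D$, $D\le N+1$, be its vector of values. Let $\Gamma$ maximize the determinant on the convex hull of the matrices $b(z)b(z)^*$. Then $\Gamma$ is positive definite and equals $\int bb^*\,d\sigma_N$ for a finitely supported $\sigma_N$. Differentiating $\log\det$ along the segment from $\Gamma$ to $b(z)b(z)^*$ gives $b(z)^*\Gamma^{-1}b(z)\le D$. Schwarz' inequality now yields (10).

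For any probability measure on $\Omega$, we have $\delta_n\le\epsilon_n$. Part (a) follows from (10) and Theorem 1, with $\sigma=\sigma_N$ and $k=1$.

For the other parts, take

$$\sigma=\sum_{j\ge1}\frac{\sigma_{2^j-1}}{j(j+1)} .$$

If $2^{j-1}\le n<2^j$ and $\deg p\le n$, then (10) gives

$$\|p\|_\Omega^2\le2^j\,j(j+1)\,\|p\|_\sigma^2\le2n\lambda_n\|p\|_\sigma^2 .$$

Parts (b) and (c) follow from Theorem 1 and its Corollary. ∎

By (a), the root mean square loss over the first $N$ steps can always be held to $N+1$. We show next that this number is correct to within 1, and that (b) is correct to within its logarithmic factor.

**Theorem 5.** *(a) Given $N\ge2$ and $0<C<N$, there is a finite set $\Omega$ in the open unit disk for which no random factors satisfy $\mathbb E\|p_n\|_\Omega^2\le C^2\epsilon_n(\Omega)^2$ for all $n\le N$.*

*(b) There is an infinite compact set $\Omega\subset[\tfrac14,\tfrac34]$ such that, for every $k$, every random method of depth $k$ satisfies*

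$$\limsup_{n\to\infty}\frac{\mathbb E\|g_n\|_\Omega}{n\,\epsilon_n(\Omega)}\ge\frac1k .$$

*Complex factors are allowed in both parts.*

**Proof.** For a set $F$ of $N$ points, put

$$a_i=|\ell_i(1)|,\qquad\gamma(F)=\frac{\sum_i a_i}{\max_i a_i}.$$

By (8), $\epsilon_{N-1}(F)=1/\sum a_i$. Also by (8), any $g\in\Pi_{N-1}$ which vanishes at $N-k$ points of $F$ satisfies

$$\|g\|_F\ge\frac1{k\max a_i}=\frac{\gamma(F)}k\,\epsilon_{N-1}(F). \tag{11}$$

For (a), let $\Omega=F$ consist of the roots $y_i$ of $z^N=r^N$, where $0<r<1$. Here $a_i$ is proportional to $1/|1-y_i|$. Hence $\gamma(F)\ge N(1-r)/(1+r)$, which exceeds $C$ for small $r$. Since $\epsilon_N(F)=0$, the proposed bound would force $p_N$ to vanish on $F$ with probability one. Lemma 3 and (11) then contradict the bound at step $N-1$.

For (b), we need a stable form of (11). Given $F$, $k\le N$ and $\eta>0$, there is a $\theta>0$ such that, for every method of depth $k$,

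$$\|g_N\|_F\le\theta\quad\Longrightarrow\quad\|g_{N-1}\|_F\ge(1-\eta)\frac{\gamma(F)}k\,\epsilon_{N-1}(F). \tag{12}$$

Otherwise there would be a sequence of counterexamples with $\|g_N\|_F\to0$. Their polynomials $g_{N-1}$ would be bounded on $F$, so a subsequence would converge. By Lemma 3, the limit would contradict (11).

Now put $F_0=\{\frac12\}$ and

$$F_s=F_{s-1}\cup\{\tfrac12+r_s\cos(\pi i/m_s):0\le i\le m_s\},\qquad m_s=2s\,|F_{s-1}| .$$

The radii will be chosen successively, with $r_1\le\frac14$ and $r_{s+1}\le r_s/2$. For small $r_s$, the new cluster meets $F_{s-1}$ only at its center $\frac12$. Thus $F_s$ has $N_s=|F_{s-1}|+m_s$ points.

Let $r_s\to0$. The numbers $a_i$ for points outside the new cluster stay bounded. Those for the new cluster are asymptotic to a common positive multiple of

$$r_s^{-m_s}\prod_{j\ne i}\bigl|\cos(\pi i/m_s)-\cos(\pi j/m_s)\bigr|^{-1}.$$

These products are the moduli of the barycentric weights of the extreme points of a Chebyshev polynomial. They have one common value for $0<i<m_s$, and half that value for $i=0$ and $i=m_s$. Therefore $\gamma(F_s)\to m_s$. As $m_s/N_s=2s/(2s+1)$, we may take $r_s$ so small that

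$$\gamma(F_s)\ge(1-1/s)N_s .$$

Write $N=N_s$. Choose $\theta_s$ so that (12) holds for $F_s$, with $\eta=1/s$, for all $k\le s$. Then require $r_{s+1}$, in addition, to be so small that the set

$$\Omega_s=F_s\cup[\tfrac12-r_{s+1},\tfrac12+r_{s+1}]$$

satisfies

$$\epsilon_{N-1}(\Omega_s)\le(1+1/s)\,\epsilon_{N-1}(F_s),\qquad\epsilon_N(\Omega_s)\le\frac{\theta_s}{sN}.$$

This is possible because the two extremal polynomials for $F_s$ are continuous at $\frac12$, and $\epsilon_N(F_s)=0$.

The set $\Omega=\bigcup_sF_s$ is compact and infinite, and $F_s\subset\Omega\subset\Omega_s$ for every $s$. Consider a random method of depth $k\le s$. If $\|g_N\|_{F_s}>\theta_s$ with probability at least $1/s$, then

$$\mathbb E\|g_N\|_\Omega\ge\theta_s/s\ge N\epsilon_N(\Omega).$$

If not, then (12) applies with probability at least $1-1/s$, and

$$\mathbb E\|g_{N-1}\|_\Omega\ge\frac{(1-1/s)^3}{1+1/s}\cdot\frac Nk\,\epsilon_{N-1}(\Omega).$$

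Letting $s\to\infty$ completes the proof. ∎

We remark that the loss in the example of part (a) is not confined to one step. If $p_N$ vanishes on $F$, its zeros $z_1,\dots,z_N$ are an ordering of $F$, and

$$\prod_{i<j}|z_i-z_j|=N^{N/2}r^{N(N-1)/2}.$$

Now $\|p_n\|_F\ge|p_n(z_{n+1})|$ and $\epsilon_n(F)\le r^n$. So the geometric mean of $\|p_n\|_F/\epsilon_n(F)$ over $0\le n<N$ is at least $\sqrt N\,(1+r)^{-(N-1)/2}$, which tends to $\sqrt N$ as $r\to0$.

Two questions remain. For random factors, the worst-case exponent of the loss over all compact sets is exactly 1. For nonrandom factors, Theorems 4 and 5 place it only between 1 and $3/2$. Also, Lemma 2 establishes the existence of a coupling, but gives no economical way to compute the factors.

## REFERENCES

1. V. Andrievskii and F. Nazarov, *A simple upper bound for Lebesgue function associated with Leja points on the real line*, J. Approx. Theory 275 (2022).
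2. M. A. Chkifa, *On the Lebesgue constant of Leja sequences for the complex unit disk and of their real projection*, J. Approx. Theory 166 (2013), 176–200.
3. M. Dereziński and M. K. Warmuth, *Reverse iterative volume sampling for linear regression*, J. Mach. Learn. Res. 19 (2018).
4. A. Deshpande, L. Rademacher, S. Vempala and G. Wang, *Matrix approximation and projective clustering via volume sampling*, Theory Comput. 2 (2006), 225–247.
5. M. Eiermann, W. Niethammer and R. S. Varga, *A study of semiiterative methods for nonsymmetric systems of linear equations*, Numer. Math. 47 (1985), 505–533.
6. V. Faber and T. Manteuffel, *Necessary and sufficient conditions for the existence of a conjugate gradient method*, SIAM J. Numer. Anal. 21 (1984), 352–362.
7. V. Guruswami and A. K. Sinop, *Optimal column-based low-rank matrix reconstruction*, Proc. ACM-SIAM Symposium on Discrete Algorithms, 2012.
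8. J. Kiefer and J. Wolfowitz, *The equivalence of two extremum problems*, Canad. J. Math. 12 (1960), 363–366.
9. R. Lyons, *Determinantal probability measures*, Publ. Math. Inst. Hautes Études Sci. 98 (2003), 167–212.
10. L. Reichel, *The application of Leja points to Richardson iteration and polynomial preconditioning*, Linear Algebra Appl. 154–156 (1991), 389–414.
11. J. K. Reid, *The use of conjugate gradients for systems of linear equations possessing "Property A"*, SIAM J. Numer. Anal. 9 (1972), 325–332.
12. R. Shah and J. Urschel, *Entry growth in Gaussian elimination*, preprint, 2026 (cited from memory; not used in the proofs).
13. V. Strassen, *The existence of probability measures with given marginals*, Ann. Math. Statist. 36 (1965), 423–439.
14. V. Totik, *The Lebesgue constants for Leja points are subexponential*, J. Approx. Theory 287 (2023).
15. R. S. Varga, *A comparison of the successive overrelaxation method and semi-iterative methods using Chebyshev polynomials*, J. Soc. Indust. Appl. Math. 5 (1957), 39–46.
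16. J. S. Vitter, *Random sampling with a reservoir*, ACM Trans. Math. Software 11 (1985), 37–57.
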